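# Overconfident Phase in Mismatched Ising Inference on Decorated Two-Dimensional Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overconfident phase of mismatched inference, posterior samples agree with each other at long distances but not with the true state. For noisy bond measurements of an Ising model this phase is a spin glass, and it is expected to be absent in two dimensions. We prove that it occurs at finite temperature on specially constructed periodic lattices in every dimension $d\ge2$. For any strength of Gaussian noise, it suffices either to underestimate the noise by an arbitrarily small amount at flat priors, or to assume a colder prior than the true one when both priors are sufficiently hot. The lattice depends on the parameters and is not planar. On it, both priors are paramagnetic, Bayes-optimal inference is informative, posterior agreement is long ranged, and the truth–posterior correlation decays exponentially. At flat priors this is a two-dimensional, finite-range Ising spin glass with independent, identically distributed Gaussian couplings of positive mean.

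*Introduction.—*A Bayesian posterior over interacting variables is a Gibbs ensemble with quenched disorder, and its phases determine what can be learned [1,2]. When the assumed model is wrong, as in mismatched estimation and decoding [3,4], order in the posterior need not indicate learning. Sun, Wan, Jian, and Yao [5] studied this for bond measurements of a paramagnetic Ising model. Their replica theory and three-dimensional simulations give an overconfident phase when the noise is underestimated or the assumed prior is too cold. They find none on the square lattice. They attribute this to the expected absence of finite-temperature spin-glass order in short-range two-dimensional models.

Rigorous results on such order are scarce. For independent couplings it has been established on the Bethe lattice [6] and on hierarchical lattices [7], most recently the three-dimensional Migdal–Kadanoff lattice [8]. The Mattis model [9] has it in two dimensions, but its couplings are constrained around every loop. For independent couplings on a two-dimensional periodic lattice, the closest result we know is due to Pei [10]. There, cooling below the Nishimori line destroys ferromagnetism on a decorated square lattice, but the cold phase is a paramagnet. Can posterior agreement survive the loss of reconstruction in two dimensions?

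We show that it can, for both kinds of mismatch identified in Ref. [5]. Their two-dimensional finding therefore cannot be extended from the square lattice to periodic lattices in general. The same example shows that their Bayes inequality has no converse. We describe the construction below and give all proofs in the Supplemental Material (SM).

*Model and order parameters.—*We use the model of Ref. [5]. True spins are drawn from $p_\beta(s^0)\propto\exp(\beta\sum_{\langle ij\rangle}s^0_is^0_j)$. Every edge yields one measurement $M_{ij}=s^0_is^0_j+\Delta z_{ij}$, with independent standard normal $z_{ij}$. Inference assumes parameters $(\beta_Q,\Delta_Q)$. Throughout, $\beta,\beta_Q\ge0$ and $\Delta,\Delta_Q>0$. In the relative spins $\sigma_i=s^0_is_i$, the posterior is

$$
Q(\sigma)\propto e^{\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j},\qquad J_{ij}=s_i^0s_j^0\left(\beta_Q+M_{ij}/\Delta_Q^2\right).\tag{1}
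$$

Reconstruction and agreement are measured by

$$
C_P(i,j)=\mathbb E\langle\sigma_i\sigma_j\rangle_Q,\qquad C_Q(i,j)=\mathbb E\big[\langle\sigma_i\sigma_j\rangle_Q^2\big].\tag{2}
$$

When the assumed parameters are the true ones, both equal the Bayes-optimal correlation $C_{\rm B}$. In general $C_P^2\le C_{\rm B}C_Q$ [1,5]. A phase is *overconfident* if $C_P$ vanishes at long distances while $C_Q$ does not.

A *periodic lattice* is a connected simple graph of bounded degree on which $\mathbb Z^d$ acts freely with a finite unit cell. We write $|i-j|$ for the sup-norm distance between the cells of $i$ and $j$. The finite system consists of the cells in $\Lambda=[-L,L]^d\cap\mathbb Z^d$ and the connections between them, with free boundaries.

**Theorem.** *For every $\Delta>0$ there is $\beta_0>0$ with the following property. Let $d\ge2$ and $\varepsilon>0$, and let $\mathcal P$ be either*

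*(a) the segment $\beta=\beta_Q=0$, $0<\Delta_Q\le\Delta_1$, for any fixed $\Delta_1<\Delta$; or*

*(b) any single point with $\Delta_Q=\Delta$ and $0\le\beta<\beta_Q\le\beta_0$.*

*Then there exist a periodic lattice with one marked vertex $o_v$ in each cell $v\in\mathbb Z^d$, a neighborhood $\mathcal U$ of $\mathcal P$ in the space of all four parameters, and constants $c,C>0$, as follows. At each point of $\mathcal U$ there is $q>0$ such that, for all vertices $i,j$, all cells $v,w$, and all sufficiently large $L$,*

$$
|C_P(i,j)|\le Ce^{-c|i-j|},\qquad C_Q(i,j)\ge q,\tag{3}
$$

$$
C_Q(o_v,o_w)\ge1-\varepsilon,\qquad C_{\rm B}(o_v,o_w)\ge1-\varepsilon.\tag{4}
$$

*The spin correlations of the true and assumed priors are also at most $Ce^{-c|i-j|}$.*

Thus $(C_{\rm B},C_Q,C_P)$ can approach $(1,1,0)$ at long distances under an arbitrarily small mismatch. Some mismatch is necessary, because $C_P=C_Q$ at matching.

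In case (a), Eq. (1) is a random-bond Ising model with independent $\mathcal N(1,\Delta^2)$ couplings at temperature $T=\Delta_Q^2$. Our lattice is a ferromagnet at the Nishimori temperature $\Delta^2$. At every $0<T\le\Delta_1^2$ it has Edwards–Anderson order without ferromagnetic order.

*Effective couplings from mismatch.—*A *link* is a finite connected graph with two nonadjacent terminals. Summing over its interior spins leaves a random coupling $h$ between the terminals. We begin with bundles of parallel paths, as in the hierarchical lattices of Ref. [7].

Let $\theta_P=\mathbb E\tanh J$ and $\theta_Q=\mathbb E\tanh^2J$ for a single edge. A bundle of $N$ paths of length $k$ has a coupling with mean of order $N\theta_P^k$ and variance of order $N\theta_Q^k$. For sufficiently large $N$ it is a strong, nearly deterministic ferromagnetic link $F_0$. When $\theta_Q>\theta_P$, there is also a range of $N$ in which the variance diverges while the mean vanishes. This gives a strong link $O$ whose sign is a fair coin.

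The two combine into an antiferromagnetic link. Take terminals $0,3$ and interior vertices $1,2$. Put $F_0$ on the pairs $01,12,23$, and much stronger links $O$ on $02,13$. Their signs enforce $\sigma_2=\epsilon\sigma_0$ and $\sigma_1=\epsilon'\sigma_3$. In units of the strength of $F_0$, this bridge has coupling

$$
\epsilon'+\epsilon\epsilon'+\epsilon=\begin{cases}3&\text{with probability }1/4,\\-1&\text{with probability }3/4.\end{cases}\tag{5}
$$

Another $F_0$ in series caps the magnitude at $1$ and makes the mean negative. Parallel copies then give links $F$, $A$, and $R$ whose couplings, in units of a large scale $S$, approach $+1$, $-1$, and a standard Gaussian. They also give a much stronger antiferromagnetic link $A^*$ that is symmetric in its terminals.

*Lattice with hidden order.—*Each cell $v\in\mathbb Z^d$ contains five vertices $o_v,a_v,a'_v,b_v,b'_v$, and we use the same letters for their relative spins. Place $A^*$ on the pairs $a_va'_v$ and $b_vb'_v$. Join $o_v$ to each of the other four vertices by $R$. Since $A^*$ favors $a'=-a$ and $b'=-b$, the variable

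$$
\chi_v=\tfrac14\,o_v(a_v-a'_v)(b_v-b'_v)\tag{6}
$$

typically equals $\pm1$.

Cells interact through *parity checks*, a standard way to simulate multispin terms by pair couplings [11,12]. A check on four spins has $A$ on each of their six pairs, and one auxiliary spin joined to each of the four by two copies of $F$. It favors the value $-1$ for their product. For every bond $e=(v,w)$ of $\mathbb Z^d$, with $w-v$ a positive unit vector, add a vertex $t_e$ and checks on

$$
(t_e,o_w,a_v,a_w),\quad(t_e,o_w,a'_v,a'_w),\quad(t_e,o_v,b_v,b_w),\quad(t_e,o_v,b'_v,b'_w).\tag{7}
$$

Corresponding links are oriented alike, and distances to the new vertices are measured from cell $v$. This completes the lattice. The bond in Eq. (7) is present in the finite system when $v,w\in\Lambda$.

Summing over $t_e$ couples $\chi_v$ and $\chi_w$ ferromagnetically, so $\chi$ orders. The links $R$ freeze the products $o_va_v$ and $o_vb_v$ at values selected by the noise. Order in $\chi$ therefore freezes the individual spins and produces posterior agreement.

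Now exchange $a\leftrightarrow a'$ in all cells, or $b\leftrightarrow b'$ in all cells. Both exchanges extend to automorphisms of the lattice, and both reverse $\chi$. Moreover, *every vertex is fixed by at least one of them*, including the vertices inside links. No spin can then have a nonzero disorder-averaged magnetization in the ordered state, which is why reconstruction fails without fine tuning.

*Concluding remarks.—*Two dimensions, short-range interactions, and independent noise do not together exclude overconfidence. At flat priors, processing a posterior sample $s$ does not restore reconstruction either, since $\mathbb E[s_i^0s_j^0\mid s]=s_is_jC_P(i,j)$.

The order found here is of Mattis type, with the random pattern generated locally from independent couplings. We make no claim about replica symmetry breaking, couplings of zero mean, or the square and cubic lattices. The unit cell is large and nonplanar. It remains open whether Eq. (3) can hold on a planar periodic lattice.

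## Supplemental Material

## I. Links and effective couplings

### A. Conventions

Couplings add in parallel. In series they combine as

$$
h\star h'=\tfrac12\ln\frac{\cosh(h+h')}{\cosh(h-h')},\qquad\tanh(h\star h')=\tanh h\,\tanh h'.\tag{S1}
$$

Hence $|h\star h'|\le\min(|h|,|h'|)$, and $h\star h'$ differs from $\operatorname{sgn}(hh')\min(|h|,|h'|)$ by at most $\frac12\ln2$. The true and assumed priors also induce nonnegative couplings between the terminals of a link. We denote the larger by $\pi$.

Given the true spins at all terminals, the data in different links are independent. The law of the couplings $J$ in a link depends only on the product $y$ of its two true terminal spins. We write $\mathbb E_y$ and $\mathbb P_y$ for this law.

**Lemma 1.** *For every $n\ge1$ there are links $F_0,O$ and a neighborhood $\mathcal U_n$ of $\mathcal P$ such that, at each point of $\mathcal U_n$, for some $S_0\ge n$ and both values of $y$,*

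$$
\mathbb E_ye^{n|h_{F_0}/S_0-1|}<2,\qquad\mathbb P_y(\pm h_O>nS_0)>\tfrac12-\tfrac1n,\qquad\pi_{F_0},\pi_O<\tfrac1n.\tag{S2}
$$

For fixed links and $S_0$, the expectation and the prior couplings are continuous in the parameters, and the probabilities are lower semicontinuous. It therefore suffices to prove Eq. (S2) on $\mathcal P$. We do this in the next two subsections.

### B. Noise mismatch

In case (a), $\pi=0$ and $J=\alpha J^{\rm B}$, where the $J^{\rm B}\sim\mathcal N(\Delta^{-2},\Delta^{-2})$ are independent and

$$
\alpha=\Delta^2/\Delta_Q^2\ge\alpha_1:=\Delta^2/\Delta_1^2>1.
$$

Given all $|J^{\rm B}|$, the signs are independent with means $\tanh|J^{\rm B}|$.

Let $h(\alpha)$ be the coupling of a path. Its sign does not depend on $\alpha$. For $x,x'\ge0$ and $\lambda\ge1$,

$$
(\lambda x)\star(\lambda x')=\frac\lambda2\int_{|x-x'|}^{x+x'}\tanh(\lambda t)\,dt\ge\lambda\,(x\star x').
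$$

By induction along the path, $|h(\alpha)|/\alpha$ is nondecreasing in $\alpha$.

For a path of two edges, this gives $\mathbb Eh(\alpha)/\alpha\ge\mathbb Eh(1)>0$. We also have $|h(\alpha)|/\alpha\le|J_1^{\rm B}|$. Thus $h(\alpha)/\mathbb Eh(\alpha)$ is sub-Gaussian uniformly in $\alpha$. Let $F_0$ consist of $N$ such paths in parallel, and put $S_0=N\,\mathbb Eh(\alpha)$. For large $N$, we have $S_0\ge n$ and the first bound in Eq. (S2), for all $\alpha\ge\alpha_1$. With $N$ now fixed, $S_0/\alpha$ is bounded.

To construct $O$, note that

$$
\theta_{\rm B}:=\mathbb E\tanh^2J^{\rm B}<\theta_1:=\mathbb E\tanh^2(\alpha_1J^{\rm B}).
$$

Take $N'=\lceil(\theta_{\rm B}\theta_1)^{-k/2}\rceil$ parallel paths of length $k$, with couplings $h_l$ and signs $\epsilon_l$. Compare the joint law of all $|J^{\rm B}|$ and $\epsilon_l$ with the law in which the $\epsilon_l$ are independent fair signs. The relative density is $\prod_l(1+\epsilon_l\tanh|h_l(1)|)$. Its second moment is $(1+\theta_{\rm B}^k)^{N'}$, which tends to $1$ as $k\to\infty$. We may therefore treat the signs as fair, with vanishing error in total variation.

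The Kolmogorov–Rogozin inequality [13], specialized to fair signs, states that for $X_l\ge0$ and $x\ge1$,

$$
\mathbb P\Big(\Big|\sum_l\epsilon_lX_l\Big|\le x\Big)\le C_0\,x\Big(\sum_l\min(X_l,1)^2\Big)^{-1/2},
$$

with a universal $C_0$. Apply it conditionally to $X_l=|h_l(\alpha)|/\alpha\ge\tanh|h_l(\alpha_1)|/\alpha_1$. The sum $\sum_l\tanh^2h_l(\alpha_1)$ has mean $N'\theta_1^k\to\infty$ and variance at most its mean, so it diverges in probability. Hence $|h_O|/\alpha\to\infty$ in probability, with asymptotically fair sign, uniformly in $\alpha\ge\alpha_1$. Taking $k$ large proves Lemma 1 in case (a).

### C. Temperature mismatch

Consider one edge with true product $y$. Put $K=\beta_Q+M/\Delta^2$ and $u=y\tanh K$, so that $\theta_P=\mathbb Eu$ and $\theta_Q=\mathbb Eu^2$.

At fixed $\beta_Q$, the difference $\theta_P-\theta_Q$ is affine in $\mathbb Ey=\tanh\beta$. At $\beta=\beta_Q$ we have $\mathbb E[y\mid K]=\tanh K$. The difference therefore vanishes there, and its slope is

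$$
\cosh^2\!\beta_Q\;\mathbb E\big[(y-\tanh\beta_Q)(u-u^2)\big]=\cosh^2\!\beta_Q\;\mathbb E\big[\tanh K-\tanh^3K\big].
$$

In this expression $K$ has density proportional to $\cosh K\,e^{-\Delta^2(K-\beta_Q)^2/2}$. For $\beta_Q>0$ the density is larger at $K>0$ than at $-K$, so the slope is positive. Hence $\theta_P<\theta_Q$ whenever $0\le\beta<\beta_Q$.

At $\beta=\beta_Q=0$ we have $\theta_P=\theta_Q>\mathbb E|u|^3$ and $\mathbb E[yu]=0$. By continuity we can choose $\beta_0>0$ so that, for $\beta,\beta_Q\le\beta_0$,

$$
\mathbb E|u|^3<\theta_P,\qquad|\mathbb E[yu]|<\theta_P,\qquad\tanh\beta_Q<\theta_P^2/\theta_Q.\tag{S3}
$$

The inequality $|\mathbb E[yu^2]|<\theta_Q$ always holds.

On an isolated path of length $k$, the pairs $(y_l,u_l)$ are independent, and $U=\tanh h=\prod_lu_l$. Conditioning on the terminal product $y$ multiplies their law by $(1+y\prod_ly_l)/(1+y\tanh^k\beta)$. Thus $\mathbb E_yU\sim\theta_P^k$ and $\mathbb E_yU^2\sim\theta_Q^k$ as $k\to\infty$. We also have

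$$
|h|\le|J_1|,\qquad|U|\le|h|\le|U|(1+|J_1|),\qquad|h-U|\le|h|^3/3.
$$

Together with Eq. (S3), these give

$$
\mathbb E_y|h|^3=o(\theta_P^k),\quad\mathbb E_yh\sim\theta_P^k,\quad\mathbb E_yh^2\ge(1-o(1))\theta_Q^k,\quad\mathbb E_y[h^2e^{|h|}]=O(\theta_Q^k).\tag{S4}
$$

For $F_0$, take $N=\lceil\rho^k\rceil$ parallel paths, where $\theta_Q/\theta_P^2<\rho<1/\tanh\beta_Q$. Put $S_0=N\theta_P^k$. Then $S_0\to\infty$, $N\theta_Q^k/S_0^2\to0$, and $\pi=N\operatorname{artanh}(\tanh^k\beta_Q)\to0$. For every real $\lambda$,

$$
\mathbb E_ye^{\lambda h_{F_0}/S_0}=\Big[1+\frac{\lambda+o(1)}N+O\big(\theta_Q^k/S_0^2\big)\Big]^N\to e^\lambda.
$$

So $h_{F_0}/S_0\to1$ with all exponential moments. A large $k$ gives the required $F_0$ and $S_0$, which we now fix.

For $O$, take a new length $k$ and $\lceil(\theta_P\theta_Q)^{-k/2}\rceil$ paths. By Eq. (S4), the total mean and the sum of third absolute moments tend to zero, while the variance diverges. Lyapunov's central limit theorem gives $\mathbb P_y(\pm h_O>nS_0)\to1/2$. Finally $\pi_O\to0$, because $\tanh\beta_Q<\theta_P$. This completes the proof of Lemma 1. ∎

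### D. Antiferromagnetic and Gaussian links

From now on, limits are taken as $n\to\infty$. They are uniform over $\mathcal U_n$ and over the true terminal spins, because they use only Eq. (S2).

**Lemma 2.** *There are links $F,A,R,A^*$ depending on $n$, and scales $S\to\infty$, such that all four prior couplings tend to zero and, for every real $\lambda$,*

$$
\mathbb E_ye^{\lambda h_F/S}\to e^{\lambda},\qquad\mathbb E_ye^{\lambda h_A/S}\to e^{-\lambda},\qquad\mathbb E_ye^{\lambda h_R/S}\to e^{\lambda^2/2}.\tag{S5}
$$

*Moreover, $h_{A^*}/S\to-\infty$ in probability, and $A^*$ has an automorphism exchanging its terminals.*

*Proof.* Condition first on the true spins at all junctions. For $O$ in series with $F_0$, Eqs. (S1) and (S2) show that $h/S_0$ converges in law to a fair sign.

In the bridge, with probability tending to one, both $O$ couplings exceed $nS_0$ in magnitude and all three $F_0$ couplings are at most $2S_0$. Configurations violating an $O$ link are then suppressed by a factor $e^{-(2n-12)S_0}$. So $h/S_0$ converges in law to the variable in Eq. (5). After adding $F_0$ in series, the limit is $+1$ with probability $1/4$ and $-1$ otherwise.

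Both composite links contain an $F_0$ in series. Hence $h/S_0$ has bounded exponential moments of each order, and $\pi<1/n$.

Let $F$ be $m$ parallel copies of $F_0$, let $A$ be $2m$ copies of the capped bridge, and let $R$ be $m^2$ copies of the fair-sign link. Set $S=mS_0$. For fixed $m$, the three Laplace transforms converge to

$$
e^\lambda,\qquad\big(\tfrac14e^{\lambda/m}+\tfrac34e^{-\lambda/m}\big)^{2m},\qquad\cosh(\lambda/m)^{m^2},
$$

locally uniformly in $\lambda$. Letting $m\to\infty$ slowly enough with $n$ gives Eq. (S5), and we may also require $m^2/n\to0$. For $A^*$, take $2m$ parallel copies of $A$, half in each orientation. Then $\mathbb E_ye^{h_{A^*}/S}=(e^{-1}+o(1))^{2m}\to0$. All four prior couplings are at most $4m^2/n$. ∎

## II. Effective lattice model

### A. Cell and bond potentials

Call the terminals of the links $F,A,R,A^*$ the *skeleton*. Its structure does not depend on $n$. The estimates in this section hold conditionally on the true skeleton spins.

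Let $\eta_v=(o_v,a_v,a_v',b_v,b_v')$. Summing over all other relative spins gives

$$
Q(\eta)\propto\exp\Big[\sum_vV_v(\eta_v)+\sum_{e=(v,w)}W_e(\eta_v,\eta_w)\Big].\tag{S6}
$$

The potentials are independent, and each is even under reversal of all its spins. Call $\eta_v$ *regular* if $\chi_v\neq0$.

For a parity check with $\Sigma=\sigma_1+\dots+\sigma_4$, the limiting log-weight divided by $S$, maximized over the auxiliary spin, is

$$
-\tfrac12(\Sigma^2-4)+2|\Sigma|=3-\sigma_1\sigma_2\sigma_3\sigma_4.
$$

Maximizing also over $t_e$ and dropping a constant, we find

$$
\Big|\,W_e/S-\big|o_w(a_va_w+a_v'a_w')+o_v(b_vb_w+b_v'b_w')\big|\,\Big|\le\varrho_e.\tag{S7}
$$

Here $\varrho_e$ is $5\ln2/S$ plus the sum of the errors $|h_F/S-1|$ and $|h_A/S+1|$ over the links of the bond. By Lemma 2, $\mathbb Ee^{\lambda\varrho_e}\to1$ for every $\lambda$. The limiting potential in Eq. (S7) lies in $[0,4]$ and equals $2+2\chi_v\chi_w$ on regular states.

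Choose $\xi_v$ uniformly among the maximizers of $V_v$ that have $\chi\ge0$, breaking ties independently in different cells. Define the gap

$$
g_v=V_v(\xi_v)-\max_{\eta\ne\pm\xi_v}V_v(\eta)\ge0.
$$

Since $h_{A^*}/S\to-\infty$, the irregular states lie below the maximum by a diverging multiple of $S$, in probability. In particular $\chi(\xi_v)=1$ with probability tending to one. On regular states,

$$
V_v=\text{const}+(h_1-h_2)\,o_va_v+(h_3-h_4)\,o_vb_v,
$$

where $h_1,\dots,h_4$ are the $R$ couplings. Therefore

$$
g_v/S\to2\min(|Z_1-Z_2|,|Z_3-Z_4|)\quad\text{in law},\tag{S8}
$$

with independent standard Gaussians $Z_k$.

### B. Defects and the Peierls bound

Let $\kappa_v$ be the product of the $o$-components of $\eta_v$ and $\xi_v$. Put $\zeta_v=\kappa_v\eta_v$ and $x_e=\kappa_v\kappa_w$. The variables $(\zeta,x)$ determine $\eta$ up to a global flip. Each $\zeta_v$ takes 16 values, and the only constraint on $x$ is that its product around every plaquette equals $1$.

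A site $v$ is a *defect* if $\zeta_v\ne\xi_v$, and a bond $e$ is a defect if $x_e=-1$. We call sites and bond midpoints *points*. Two points are adjacent if their sup-norm distance is at most $1$. A *cluster* is a connected component of defects.

Each term $V_v(\zeta_v)$, each term $W_e(\zeta_v,x_e\zeta_w)$, and each plaquette constraint involves mutually adjacent points. So erasing any collection of clusters gives an allowed configuration. Also, the weight of a configuration, relative to the defect-free one, factorizes over its clusters.

The next estimate is a quenched Peierls bound of the kind used in Refs. [10,14].

**Lemma 3.** *Let $\delta>0$. For all sufficiently large $n$, every $L$, and every set $D$ of points,*

$$
\mathbb E\,Q(D\text{ is a union of clusters})\le\delta^{|D|}.\tag{S9}
$$

*The same holds if $Q$ is conditioned on having no defects in a given deterministic set.*

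*Proof.* Define

$$
\Gamma_v=g_v-\sum_{e\ni v}\big[\max W_e-W_e(\xi)\big],\qquad\Gamma_e=W_e(\xi_v,\xi_w)-W_e(\xi_v,-\xi_w),
$$

where $W_e(\xi)$ means that both endpoints are in their states $\xi$. Let $D'$ consist of the sites of $D$ and the bonds of $D$ with no endpoint in $D$. Then $|D'|\ge|D|/(2d+1)$.

After $D$ is erased, every affected bond has the value $W_e(\xi)$. Erasing therefore raises the log-weight by at least $\sum_{p\in D'}\Gamma_p$. The map is at most $16^{|D'|}$-to-one, and it preserves the conditioning. A probability can only increase when raised to a power $\tau/S\le1$, so

$$
Q(D\text{ is a union of clusters})\le\prod_{p\in D'}16\,e^{-\tau\Gamma_p/S}\qquad(0<\tau\le S).
$$

Split the points into $\nu=6^d$ classes modulo $3\mathbb Z^d$. Within a class the $\Gamma_p$ are independent. By Hölder's inequality, the expectation of the right side is at most

$$
\prod_{p\in D'}16\big(\mathbb Ee^{-\nu\tau\Gamma_p/S}\big)^{1/\nu}.
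$$

By Eqs. (S7) and (S8), $\Gamma_p/S$ converges in law to a strictly positive variable $X$. It is $4$ for a bond and the limit in Eq. (S8) for a site. Also $-\Gamma_p/S$ is at most a sum of $2d$ terms $4+2\varrho_e$, which gives uniform integrability. Thus $\mathbb Ee^{-\nu\tau\Gamma_p/S}\to\mathbb Ee^{-\nu\tau X}$. Choosing first $\tau$ and then $n$ large makes each factor smaller than $\min(\delta,1)^{2d+1}$. ∎

### C. Clusters that affect two sites

Fix $v,w\in\Lambda$. Call a connected set $D$ of points *close* if $\operatorname{dist}(D,\{v,w\})\le|D|+2$. There are at most $c_d^{\,\ell}$ close sets of size $\ell$, where $c_d$ depends only on $d$.

Suppose that $D$ is connected and not close. The endpoints of its bonds lie in a sub-box of $\Lambda$ with sides at most $|D|$. This box contains neither $v$ nor $w$, and it spans $\Lambda$ in no direction. Since $d\ge2$, its complement is connected, so some path from $v$ to $w$ avoids the bonds of $D$.

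Now $\kappa_v\kappa_w$ is the product of $x_e$ along any path from $v$ to $w$. Each cluster satisfies the plaquette constraints separately, so its contribution is independent of the path. We conclude that *clusters contained in a connected set that is not close do not affect $\kappa_v\kappa_w$.*

## III. Proof of the theorem

Choose $\delta$ small in terms of $d$ and $\varepsilon$. Then fix $n$ large, and take the resulting lattice and $\mathcal U=\mathcal U_n$.

### A. Posterior agreement

If no cluster is close, then $\kappa_v\kappa_w=1$. Since $|\langle o_vo_w\rangle_Q|=|\langle\kappa_v\kappa_w\rangle_Q|$, Lemma 3 and Jensen's inequality give

$$
C_Q(o_v,o_w)\ge\Big[1-2\sum_{\ell\ge1}(c_d\delta)^\ell\Big]^2\ge1-\varepsilon.\tag{S10}
$$

To reach the other vertices, let $ii'$ be an edge and $u=\tanh J_{ii'}$. Let $f,f',f''$ be the correlations of the pairs $ij$, $i'j$, $ii'$ with this edge removed. Then

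$$
\langle\sigma_i\sigma_j\rangle_Q=\frac{f+uf'}{1+uf''},\qquad\langle\sigma_{i'}\sigma_j\rangle_Q=\frac{f'+uf}{1+uf''}.
$$

Average only over $z_{ii'}$. Since $u$ has positive variance, the first expression has mean square at least $c'(f^2+f'^2)$. Since $\mathbb E(1-|u|)^{-2}<\infty$, the second has mean square at most $C'(f^2+f'^2)$. The constants $c',C'>0$ depend only on the four parameters. Hence $C_Q(i,j)\ge(c'/C')\,C_Q(i',j)$. Every vertex is within a bounded graph distance of a marked vertex, so $C_Q(i,j)\ge q>0$ for all $i,j$.

### B. Bayes-optimal reconstruction

For any function $\hat u(M)\in[-1,1]$, the Cauchy–Schwarz inequality gives $C_{\rm B}(i,j)\ge(\mathbb E[s^0_is^0_j\hat u])^2$.

In each bond, retain a chain of four $F$ links running from $o_v$ through an auxiliary spin to $t_e$, and through another auxiliary spin to $o_w$. Let $\hat u$ be the posterior correlation of two marked spins when all other couplings are set to zero.

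In relative spins this is an Ising model on $\Lambda$ whose couplings satisfy $h_e/S\to1$ with all exponential moments. The proof of Lemma 3 applies with only bond defects and $\Gamma_e=2h_e$. As in Eq. (S10), we obtain $C_{\rm B}(o_v,o_w)\ge1-\varepsilon$.

### C. Paramagnetic priors

Either prior induces an Ising model on the skeleton. By Lemma 2, for large $n$ its couplings sum to at most $1/2$ at every vertex. Under this condition, the Dobrushin–Föllmer covariance estimate [15] gives

$$
|\operatorname{Cov}(f,f')|\le2|X|\,2^{-\operatorname{dist}(X,Y)}\tag{S11}
$$

for functions bounded by $1$ that depend on the spins in $X$ and $Y$. Here the distance is the graph distance in the skeleton.

Given the skeleton, the interiors of links are independent. The conditional mean of any spin is an odd function of at most two skeleton spins, so it has mean zero. Equation (S11) therefore proves exponential decay for both priors.

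### D. Absence of reconstruction

Let $i,j$ belong to cells $v,w$, and put $r=\lfloor|i-j|/4\rfloor$. We may assume $r\ge3$. Let $B,B'$ be the cubes of radius $r$ around $v,w$. Take $L$ so large that both are at distance at least $2$ from the boundary of $\Lambda$. Define

$$
\mu_i=\big\langle\sigma_i\ \big|\ \eta=\xi\text{ outside }B\big\rangle_Q,\qquad\mu_j=\big\langle\sigma_j\ \big|\ \eta=\xi\text{ outside }B'\big\rangle_Q.
$$

*Factorization.* We use the exchange argument of disagreement percolation [16]. The conditional mean of $\sigma_i\sigma_j$ given $\eta$ has the form $\Phi=\kappa_v\kappa_w\psi_i\psi_j$. Here $|\psi_i|,|\psi_j|\le1$, and these factors depend only on $(\zeta,x)$ within distance $1$ of $v$ and $w$, respectively.

Let $\mathcal B$ consist of the sites of $B\cup B'$ and the bonds touching them. Let $Q'$ be $Q$ conditioned on having no defects outside $\mathcal B$. Since $\Lambda\setminus(B\cup B')$ is connected, this condition means that $\eta=\xi$ there up to a global flip. The Markov property gives $\langle\Phi\rangle_{Q'}=\mu_i\mu_j$.

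At fixed disorder, draw independent samples from $Q$ and $Q'$. Call the connected components of the union of their defect sets *joint clusters*. If $D$ is a joint cluster, then in one of the samples at least half of its points form a union of clusters. By Lemma 3 this has averaged probability at most $2^{|D|+1}\delta^{|D|/2}$.

A close set that leaves $\mathcal B$ satisfies $2|D|+1\ge r$. So the averaged probability that some close joint cluster leaves $\mathcal B$ is at most

$$
\sum_{\ell\ge(r-1)/2}2\big(2c_d\sqrt\delta\big)^\ell\le Ce^{-r}.
$$

On the complementary event, exchange the two samples on all close joint clusters. This involution preserves the joint clusters, the product of the two weights, and the condition defining $Q'$. By Sec. II C it exchanges the two values of $\Phi$. Hence

$$
\mathbb E\big|\langle\sigma_i\sigma_j\rangle_Q-\mu_i\mu_j\big|\le2Ce^{-r}.\tag{S12}
$$

*Symmetry.* The exchange $a\leftrightarrow a'$ moves only the vertices $a,a'$, the cell links attached to them, and the interiors of the first two checks in Eq. (7). The exchange $b\leftrightarrow b'$ moves only the vertices $b,b'$, their cell links, and the interiors of the last two checks. These sets are disjoint, so one of the two automorphisms fixes $i$. Call it $\gamma$.

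The joint law of the couplings $J$ is invariant under $\gamma$. Since $\chi(-\gamma\eta)=\chi(\eta)$, the map $\eta\mapsto-\gamma\eta$ carries the admissible choices of $\xi_v$ for $J$ bijectively to those for $\gamma J$. Thus $(\gamma J,-\gamma\xi)$ has the same law as $(J,\xi)$. On the other hand, spin-flip symmetry and $\gamma i=i$ give

$$
\mu_i(\gamma J,-\gamma\xi)=-\mu_i(\gamma J,\gamma\xi)=-\mu_i(J,\xi).
$$

Therefore $\mathbb E\mu_i=0$.

*Decorrelation.* The variables $\mu_i$ and $\mu_j$ depend only on links and tie-breaking choices within distance $r+1$ of $v$ and $w$. They are independent given the true skeleton spins. Their conditional means are bounded by $1$ and depend on two sets of $O(r^d)$ skeleton spins at distance at least $2r-2$. By Eq. (S11) and $\mathbb E\mu_i=0$,

$$
|\mathbb E[\mu_i\mu_j]|\le Cr^d\,4^{-r}.
$$

Together with Eq. (S12), this gives $|C_P(i,j)|\le Ce^{-c|i-j|}$ and completes the proof. ∎

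## References

[1] H. Nishimori, Prog. Theor. Phys. **66**, 1169 (1981).

[2] L. Zdeborová and F. Krzakala, Adv. Phys. **65**, 453 (2016).

[3] F. Camilli, P. Contucci, and E. Mingione, *An inference problem in a mismatched setting: a spin-glass model with Mattis interaction*, arXiv:2107.11689.

[4] C. T. Aitchison, L. H. English, B. Béri, D. J. Williamson, and C. K. McLauchlan, *When the noise gets noisy: quantum error correction with disordered noise and misinformed decoding*, arXiv:2611.26506.

[5] X. Sun, Z.-Q. Wan, S.-K. Jian, and H. Yao, *Phase transitions in mismatched Bayesian inference for the Ising model*, arXiv:2610.36041.

[6] J. T. Chayes, L. Chayes, J. P. Sethna, and D. J. Thouless, Commun. Math. Phys. **106**, 41 (1986).

[7] P. Collet and J.-P. Eckmann, Commun. Math. Phys. **93**, 379 (1984).

[8] Y. R. Pei, *Positive-temperature spin-glass order on the three-dimensional Migdal–Kadanoff lattice*, arXiv:2609.38220.

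[9] D. C. Mattis, Phys. Lett. A **56**, 421 (1976).

[10] Y. R. Pei, *Vertical and reentrant ferromagnetic boundaries below the Nishimori point*, arXiv:2609.37479.

[11] M. Leib, P. Zoller, and W. Lechner, Quantum Sci. Technol. **1**, 015008 (2016).

[12] G. De las Cuevas and T. S. Cubitt, Science **351**, 1180 (2016).

[13] B. A. Rogozin, Theory Probab. Appl. **6**, 94 (1961).

[14] T. Horiguchi and T. Morita, J. Phys. A **15**, L75 (1982).

[15] H. Föllmer, J. Funct. Anal. **46**, 387 (1982); H.-O. Georgii, *Gibbs Measures and Phase Transitions* (de Gruyter, 1988), Chap. 8.

[16] J. van den Berg, Commun. Math. Phys. **152**, 161 (1993).
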